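\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\ce}{\mathcal E}
\newcommand{\N}{\mathsf N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{From the Bethe partition function to the true one:\\ constant error and an FPRAS for \#BIS on sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an attractive binary pairwise MRF, the Bethe partition function $Z_B$ can be approximated in polynomial time, whereas approximating the true partition function $Z$ is as hard as \#BIS, the problem of counting independent sets in a bipartite graph. We prove an inequality, valid on every graph and at every temperature, which bounds $\log(Z/Z_B)$ by the covariances that remain among the neighbors of each variable once that variable is cut out. On sparse random graphs, with arbitrary local fields of either sign, it gives $\log Z-\log Z_B=O(1)$ in expectation as soon as a single random number is added to all the fields. Further, the method yields a fully polynomial-time randomized approximation scheme (FPRAS) for $Z$, and a sampler, on all but a vanishing fraction of these instances. The same conclusions hold, with no added field, for \#BIS on sparse random bipartite graphs of any constant average degree with random side sizes, and for Bayesian posteriors given noisy observations.
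\end{abstract}

\section{INTRODUCTION}

A Markov random field (MRF) specifies a distribution as a product of local weights. Its normalizing constant, the partition function $Z$, determines both likelihoods and marginals, and is hard to compute. A standard substitute is the Bethe partition function $Z_B$, defined by the variational problem whose stationary points are the fixed points of belief propagation \cite{YFW}. Three questions arise:
\begin{enumerate}
\item Can $Z_B$ be computed?
\item How far is $Z_B$ from $Z$?
\item Can the remaining error be removed efficiently?
\end{enumerate}

For \emph{attractive} binary pairwise models, Weller and Jebara \cite{WJ} answered the first with a fully polynomial-time approximation scheme (FPTAS), and gave the second as a motivation for their work. Ruozzi \cite{Ruo} proved $Z_B\le Z$ for these models. The third question leads to a central open problem of approximate counting. When the local fields have mixed signs, approximating $Z$ is equivalent to approximating \#BIS \cite{DGGJ,GJ}. To our knowledge, the best published algorithm for general instances takes time $\exp(\widetilde O(n^{1/3}))$ on $n$ variables \cite{LY}.

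Sparse random graphs are where the Bethe approximation is expected to work best. Even there, most rigorous results on its accuracy allow an error $o(n)$ in $\log Z$, and those covering all temperatures require consistent fields or a regular graph. Here we address the second and third questions for general attractive models on such graphs.

\subsection{Contribution and Summary}

Our models have either bounded couplings and arbitrary fields, or the hard constraints of \#BIS and bounded fugacities. We call them \emph{$\eta$-tame}, where $\eta>0$ records the bound (\S\ref{sec:input}). A \emph{template} fixes a weight for each variable, and a weight and a probability $p_{ij}\le\bar d/n$ for each pair. Including each pair independently with its probability gives a random graph $G$ and a model $M_G$. The template is otherwise arbitrary, so Erd\H os--R\'enyi graphs, bipartite graphs and block models are all included.

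Say that an algorithm \emph{solves} a model if, for every $\eps\in(0,1)$, it returns a number within a factor $1\pm\eps$ of $Z$ with probability at least $3/4$, and a configuration whose law is within total variation distance $\eps$ of the model's distribution.

\begin{theorem}[Main result]\label{thm:main}
Fix $\bar d$ and $\eta$, or in case (b) fix $d>0$. There are a constant $C$ and a randomized algorithm, running in time polynomial in $n$ and $1/\eps$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] \emph{One random field.} Let $h$ be independent of $G$ with density at most $1/\sigma$. Add $h$ to every local field of $M_G$, and assume the result is $\eta$-tame. Then $\E\log(Z/Z_B)\le C/\sigma$, and the algorithm solves the instance with probability at least $1-1/n-1/(\sigma\log n)$.
\item[(b)] \emph{\#BIS.} Choose two side sizes independently and uniformly from $\{N+1,\dots,N+\lceil\sigma N\rceil\}$, where $0<\sigma\le1$, and include each edge between the sides with probability $d/N$. Let $Z$ count independent sets. Then $\E\log(Z/Z_B)\le C/\sigma$, and the algorithm solves the instance with probability at least $1-C/(\sigma\log N)$.
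\item[(c)] \emph{Posteriors.} Let $M_G$ have bounded couplings. Draw $X$ from $M_G$ and flip each bit independently with probability $(1-\beta)/2$ to obtain $Y$, where $\beta^2\ge1/(2\log n)$. For the posterior model given $Y$, $\E\log(Z/Z_B)\le C/\beta^2$, and the algorithm solves the instance with probability at least $1-2/n$.
\end{enumerate}
For $M_G$ itself, with no perturbation, $\E\log(Z/Z_B)\le C\sqrt n$.
\end{theorem}

No assumption is made about uniqueness, correlation decay or convergence of belief propagation. The algorithmic guarantees still hold with high probability when $\sigma=1/\sqrt{\log n}$, so the added field may tend to zero and the two sides may be asymptotically equal. We do not obtain an FPRAS for worst case instances, nor for every prescribed $h$ or pair of side sizes; see \S\ref{sec:conc}.

In \S\ref{sec:prelims} we fix notation and collect elementary bounds. In \S\ref{sec:new} we prove the deterministic inequality on which everything rests. In \S\ref{sec:random} we average it over the graph and obtain exponential tails, and in \S\ref{sec:alg} we convert these into the algorithm.

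\subsubsection{Structure of the overall algorithm}

Input: a tame model and an accuracy $\eps$.
\begin{enumerate}
\item Place polynomially many particles at the empty assignment.
\item Extend each particle by both values of the next variable. Score each extension by its clamped Bethe partition function, using the FPTAS of \cite{WJ}.
\item Keep a random number of copies of each extension, with mean equal to the ratio of its score to its parent's. Repeat from 2 until all variables are set.
\item Rescale the final number of particles to estimate $Z$, and return one of them as a sample.
\end{enumerate}

\subsection{Related work}

The Bethe formula is known to be correct up to $o(n)$ for ferromagnets with a consistent field on locally tree-like graphs \cite{DM}, for two-spin models on regular bipartite ones \cite{SS}, and under replica symmetry assumptions \cite{CP}. For the zero field Ising model on Erd\H os--R\'enyi graphs at high temperature, $\log Z$ is known to constant order \cite{CKRZZ}. The idea that cavity correlations govern corrections to belief propagation appears in \cite{MR}; our inequality gives it a nonperturbative form for $\log Z$.

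An FPRAS exists on every graph when the fields are consistent \cite{JS}, and on bounded degree graphs when they are independent Gaussians of large variance \cite{HLPRW}. For independent sets in random \emph{regular} bipartite graphs of large degree, \cite{JKP} and \cite{KOT} together cover all fugacities. See \cite{LiY} for Ising models on these graphs, and \cite{Nar} for low temperature algorithms under spectral or girth conditions.

We borrow several tools. Averaging over a field to control positive correlations is standard for the random field Ising model \cite{AW,Cha}, and decorrelation by side information appears in \cite{Mon}. That coarse estimates on the tree of partial assignments suffice for counting is due to Sinclair and Jerrum \cite{SJ}, and is also used in \cite{LY}. Our particle version follows \cite{AV}.

\section{NOTATION \& PRELIMINARIES}\label{sec:prelims}

A model $M$ has variables $X_1,\dots,X_n\in\{0,1\}$, a graph $(\V,\ce)$, nonnegative weights $\phi_i(x_i)$, and edge weights $\psi_{ij}(x_i,x_j)\in[0,1]$. Let $\N(i)$ be the set of neighbors of $i$ and $d_i=|\N(i)|$. Write
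\[
w(x)=\prod_{i\in\V}\phi_i(x_i)\prod_{ij\in\ce}\psi_{ij}(x_i,x_j),\qquad Z=\sum_xw(x),\qquad \mu=w/Z .
\]
We assume $Z>0$. All our models are attractive: $\psi_{ij}(0,0)\psi_{ij}(1,1)\ge\psi_{ij}(0,1)\psi_{ij}(1,0)$.

Let $q$ consist of distributions $q_i$ on $\{0,1\}$ and $q_{ij}$ on $\{0,1\}^2$, where $q_{ij}$ has marginals $q_i,q_j$. With $H$ denoting entropy and $I$ mutual information, the Bethe free energy $\F$ is given by
\begin{equation}\label{eq:F}
-\F(q)=\sum_{i\in\V}\big(\E_{q_i}\log\phi_i+H(q_i)\big)+\sum_{ij\in\ce}\big(\E_{q_{ij}}\log\psi_{ij}-I(q_{ij})\big),
\end{equation}
where $0\log0=0$. Set $\log Z_B=-\min_q\F(q)$, and call $D(M)=\log Z-\log Z_B$ the \emph{gap}. We count operations on real numbers at unit cost, and use two published results.

\begin{theorem}[\cite{Ruo}]\label{thm:ruo}
Every attractive binary pairwise model has $Z_B\le Z$.
\end{theorem}

\begin{theorem}[\cite{WJ}]\label{thm:wj}
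Consider an attractive model with positive weights, in which each $\psi_{ij}$ has log odds ratio at most $W$. A point $q$ with $\F(q)\le\min\F+\eps$ can be found in time polynomial in $n$, $W$ and $1/\eps$.
\end{theorem}

\subsection{Input model specification}\label{sec:input}

A variable is \emph{clamped} if $\phi_i$ vanishes at one value. For $\eta\in(0,1)$, a model is \emph{$\eta$-tame} if it is of one of the following two types.
\begin{itemize}
\item \emph{Bounded couplings.} All entries of all $\psi_{ij}$ are at least $\eta$. The $\phi_i$ are arbitrary. The models of \cite{WJ} with $0\le W_{ij}\le W$ have this form with $\eta=e^{-W}$.
\item \emph{Hard-core.} The graph is bipartite with sides $L,R$. Call $i\in L$ occupied if $x_i=1$, and $j\in R$ occupied if $x_j=0$. The weights $\psi_{ij}=1-x_i(1-x_j)$ forbid adjacent occupied vertices. Each variable is clamped or has fugacity $\lambda_i=\phi_i(\text{occupied})/\phi_i(\text{vacant})$ with $1+\lambda_i\le1/\eta$.
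\end{itemize}
\#BIS is the hard-core case with all $\lambda_i=1$. For a template we require $n\ge2\bar d$, all $\phi_i>0$, and that every possible $M_G$ be $\eta$-tame.

\subsection{Modifying a model}

Let $M^e$ be $M$ with the edge $e$ deleted. Let $M^i$, the \emph{cavity} model, be $M$ with all edges at $i$ deleted, so that $X_i$ remains but is independent of the other variables. Let $M^\emptyset$ be $M$ with all edges deleted. The same superscripts apply to $Z,\mu,\E$ and $\Cov$.

The \emph{shifted} model $M_h$ multiplies every $\phi_i(1)$ by $e^h$. Deleting edges and clamping variables preserve $\eta$-tameness, and $M_h$ is $\eta e^{-2}$-tame for $|h|\le2$.

An \emph{observation} $Y$ of $X\sim\mu$ passes each $X_i$ independently through a channel with a finite output alphabet. The channels may differ between variables but do not depend on the graph. The posterior model $M[y]$ multiplies $\phi_i(x_i)$ by $\Prob(Y_i=y_i\mid x_i)$. In the hard-core case we allow only channels that reveal $X_i$ or reveal nothing. Thus posteriors are always $\eta$-tame.

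\subsection{Preliminary bounds}

\begin{lemma}[Deleting edges]\label{lem:del}
Let $M$ be $\eta$-tame and obtain $M'$ by deleting at most $r$ edges. Then
\[
\eta^rZ'\le Z\le Z',\qquad Z_B\ge\eta^rZ_B',\qquad \mu\le\eta^{-r}\mu' .
\]
If an event $U$ fixes the values of some variables and $\mu(U)>0$, then $\mu(U)\ge\eta^r\mu'(U)$.
\end{lemma}
\begin{proof}
For the first two claims it suffices to treat one edge $e$, and $Z\le Z'$ is clear. With bounded couplings, $Z\ge\eta Z'$ is also clear. Extending an optimal $q$ for $M'$ by a product distribution on $e$ gives $Z_B\ge\eta Z'_B$.

In the hard-core case, an edge with an endpoint clamped vacant has no effect. Otherwise, since $Z>0$, some endpoint $i$ is unclamped. Under $\mu'$ it is vacant with probability at least $1/(1+\lambda_i)\ge\eta$, so $Z\ge\eta Z'$. Take an optimal $q$ for $M'$, make $i$ surely vacant, and use product distributions on all edges at $i$. These edges then contribute $0$ to \eqref{eq:F}, which is their largest possible value. The term for $i$ drops by at most $\log(1+\lambda_i)$, so $Z_B\ge\eta Z'_B$.

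The third claim follows from $w\le w'$. For the last, apply the first claim to the model clamped according to $U$, and use $Z\le Z'$.
\end{proof}

By the FKG inequality \cite{FKG}, increasing functions are nonnegatively correlated in any attractive model. Parts (i) and (ii) below are standard consequences \cite{New}.

\begin{lemma}[Covariance bounds]\label{lem:cov}
Let $M$ be $\eta$-tame and $J\subseteq\V$.
\begin{enumerate}
\item[(i)] If $f$ depends only on $x_J$ and takes values in an interval of length $1$, then $|\Cov(f,X_k)|\le\sum_{a\in J}\Cov(X_a,X_k)$.
\item[(ii)] If $f_a:\{0,1\}\to[0,1]$, then $\big|\E\prod_{a\in J}f_a(X_a)-\prod_{a\in J}\E f_a(X_a)\big|\le\sum_{\{a,b\}\subseteq J}\Cov(X_a,X_b)$, where the sum is over pairs of distinct elements.
\item[(iii)] If $e=ij$ and $k\ne i$, then $\Cov^e(X_i,X_k)\le\eta^{-d_i}\sum_{a\in\N(i)\setminus j}\Cov^i(X_a,X_k)$.
\end{enumerate}
\end{lemma}
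\begin{proof}
For (i), both functions $\sum_{a\in J}x_a\pm f$ are increasing. For (ii), split off one factor at a time and use (i), noting that $f_a$ is affine with slope in $[-1,1]$. For (iii), put $f=\prod_{a\in\N(i)\setminus j}\psi_{ia}$ and $m=\E^eX_i$. Then
\[
\Cov^e(X_i,X_k)=\Cov^i\big(f\cdot(X_i-m),X_k\big)\big/\E^if .
\]
Apply (i), using $\Cov^i(X_i,X_k)=0$ and $\E^if=Z^e/Z^i\ge\eta^{d_i}$.
\end{proof}

\section{NEW APPROACH}\label{sec:new}

We bound the gap by the \emph{cavity covariances}
\[
\Lambda_i(M)=\sum_{\{a,b\}\subseteq\N(i)}\Cov^i(X_a,X_b)\ \ge0 .
\]

\begin{theorem}[Gap inequality]\label{thm:gap}
Every $\eta$-tame model, on any graph, satisfies
\[
0\le\log Z-\log Z_B\le9\sum_{i\in\V}d_i\,\eta^{-6d_i}\Lambda_i .
\]
\end{theorem}

Three features of the bound will matter.
\begin{itemize}
\item It is linear in the covariances, with no additive term. Covariances of order $1/n$ therefore give a gap of order $1$, and on a tree the bound is zero.
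\item It involves the model only at its given parameters. There is no path from high temperature, which might have to cross a phase transition.
\item The covariances in $\Lambda_i$ are computed in a model that does not depend on which variables are the neighbors of $i$.
\end{itemize}

Rescale so that $\phi_i(0)+\phi_i(1)=1$, which changes neither side. We pass from $Z$ to $Z_B$ through the quantity
\[
\Phi=\sum_{i\in\V}\log\frac Z{Z^i}-\sum_{e\in\ce}\log\frac Z{Z^e}.
\]

\subsection{Comparing $\log Z$ with $\Phi$}

If $M'$ is $M$ with a set of edges deleted, then $\KL(\mu\|\mu')$ is the sum of $\E\log\psi_e$ over the deleted edges, minus $\log(Z/Z')$. Each edge has two endpoints and $Z^\emptyset=1$, so
\begin{equation}\label{eq:KL}
\log Z-\Phi=\sum_{i}\KL(\mu\|\mu^i)-\sum_e\KL(\mu\|\mu^e)-\KL(\mu\|\mu^\emptyset).
\end{equation}
We expand every divergence by the chain rule, revealing $X_1,X_2,\dots$ in order.

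Fix $k$ and a value of $X_{<k}$ with positive probability under $\mu$. Until \eqref{eq:step}, all probabilities and covariances are conditional on this value, so they refer to clamped tame models. Let $p,p^i,p^e,p^\emptyset$ be the probabilities that $X_k=1$ in the respective models. Let $\ell_i,\ell_e,\ell_\emptyset$ be the divergences of Bernoulli$(p)$ from Bernoulli$(p^i)$, Bernoulli$(p^e)$ and Bernoulli$(p^\emptyset)$. Since $p^k=p^\emptyset$, the contribution of this step to \eqref{eq:KL} is $\sum_{i\ne k}\ell_i-\sum_e\ell_e$.

On a tree, each $\ell_i$ is canceled by the edge leading from $i$ toward $k$. In general we use the edge to the neighbor that is most correlated with $X_k$. For $i\ne k$, define
\[
v_i=p^i(1-p^i),\qquad c_{ia}=\Cov^i(X_a,X_k),\qquad \Gamma_i=\frac1{v_i}\sum_{\{a,b\}\subseteq\N(i)}c_{ia}c_{ib},
\]
with $\Gamma_i=0$ if $v_i=0$. If $d_i=0$ or $v_i=0$, then $p=p^i$ and $\ell_i=0$. Every other $i\ne k$ \emph{selects} an edge $e=ij$ for which $c_{ij}$ is largest. Writing $s_i=\sum_{a\in\N(i)\setminus j}c_{ia}$, we have
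\begin{equation}\label{eq:s}
c_{ij}s_i\le v_i\Gamma_i,\qquad s_i^2\le d_iv_i\Gamma_i .
\end{equation}

Both $\mu$ and $\mu^e$ are obtained by reweighting $\mu^i$ with a product of edge weights at $i$, whose mean is at least $\eta^{d_i}$. Lemma \ref{lem:cov}(i) gives
\[
|p-p^i|\le\eta^{-d_i}d_ic_{ij},\qquad |p^e-p^i|\le\eta^{-d_i}s_i .
\]
Hence, by $\log t\le t-1$ and \eqref{eq:s},
\begin{equation}\label{eq:match}
\ell_i-\ell_e=p\log\frac{p^e}{p^i}+(1-p)\log\frac{1-p^e}{1-p^i}\le\frac{(p^e-p^i)(p-p^i)}{v_i}\le d_i\eta^{-2d_i}\Gamma_i .
\end{equation}

If both endpoints of $e=ij$ select it, then \eqref{eq:match} uses $\ell_e$ twice, and we must pay for one copy. Put $v_e=p^e(1-p^e)$. If $v_e=0$ then $\ell_e=0$. Otherwise Lemma \ref{lem:del} gives $v_e\ge\eta^{2d_i}v_i$ and $v_e\ge\eta^{2d_j}v_j$. By Lemma \ref{lem:cov}(i) and (iii),
\[
|p-p^e|\le\eta^{-1}\big(\Cov^e(X_i,X_k)+\Cov^e(X_j,X_k)\big)\le\eta^{-1}\big(\eta^{-d_i}s_i+\eta^{-d_j}s_j\big).
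\]
Using \eqref{eq:s} again,
\[
\ell_e\le\frac{(p-p^e)^2}{v_e}\le2d_i\eta^{-4d_i-2}\Gamma_i+2d_j\eta^{-4d_j-2}\Gamma_j .
\]
Each variable selects at most one edge, and unselected edges have $\ell_e\ge0$. Thus
\begin{equation}\label{eq:step}
\sum_{i\ne k}\ell_i-\sum_e\ell_e\le3\sum_{i\ne k}d_i\eta^{-4d_i-2}\Gamma_i .
\end{equation}

Now restore the dependence on the step, writing $\Gamma_{i,k}(X_{<k})$, with $\Gamma_{i,i}=0$. This quantity is defined and nonnegative for every value of $X_{<k}$ possible under $\mu^i$. Under $\mu^i$, the martingale $\E^i[X_a\mid X_{\le k}]$ has increments $(c_{ia}/v_i)(X_k-p^i)$. Orthogonality of martingale increments gives the exact identity
\[
\sum_k\E^i\,\Gamma_{i,k}=\Lambda_i .
\]
Average \eqref{eq:step} under $\mu$, sum over $k$, and use $\mu\le\eta^{-d_i}\mu^i$. We obtain
\begin{equation}\label{eq:half1}
\log Z-\Phi\le3\sum_id_i\eta^{-5d_i-2}\Lambda_i .
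\end{equation}

\subsection{Comparing $\Phi$ with $\log Z_B$}

We evaluate $\F$ at the true marginals, $q_i=\mu_i$ and $q_{ij}=\mu_{ij}$. For $e=ij$, define
\[
g_i(x)=\E^i\prod_{a\in\N(i)}\psi_{ia}(x,X_a),\qquad g_{i,e}(x)=\E^i\prod_{a\in\N(i)\setminus j}\psi_{ia}(x,X_a),\qquad r_e=\frac{\mu^e_{ij}}{\mu^e_i\mu^e_j}.
\]
Then $\mu_i=\phi_ig_iZ^i/Z$, $\ \mu^e_i=\phi_ig_{i,e}Z^i/Z^e$ and $\mu_{ij}=\psi_e\mu^e_{ij}Z^e/Z$. The term for $i$ in \eqref{eq:F} is therefore $\log(Z/Z^i)-\E\log g_i$, and the term for $e$ is
\[
\E\log\frac{\psi_e\mu_i\mu_j}{\mu_{ij}}=-\log\frac Z{Z^e}+\E\log\frac{g_i}{g_{i,e}}+\E\log\frac{g_j}{g_{j,e}}-\E\log r_e .
\]
All expectations here are under $\mu$. Summing, and using $\log Z_B\ge-\F(q)$,
\begin{equation}\label{eq:local}
\Phi-\log Z_B\le\sum_i\E\Big[\sum_{e\ni i}\log g_{i,e}(X_i)-(d_i-1)\log g_i(X_i)\Big]+\sum_e\E\log r_e(X_i,X_j).
\end{equation}

Consider the bracket for $i$, at a value $x$ with $\mu_i(x)>0$. It would vanish if each expectation of a product were replaced by the product of the expectations. By Lemma \ref{lem:cov}(ii), each replacement changes the value by at most $\Lambda_i$. By Lemma \ref{lem:del} with $X_i$ clamped to $x$, the values before and after are at least $\eta^{d_i}$. So the bracket is at most $2d_i\eta^{-d_i}\Lambda_i$.

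For an edge $e=ij$, we have $r_e(x,y)=\mu^e(X_i=x\mid X_j=y)/\mu^e(X_i=x)$. On the support of $\mu_{ij}$, Lemma \ref{lem:del} places both numerator and denominator within a factor $\eta^{-d_i}$ of $\phi_i(x)$, so $r_e\le\eta^{-2d_i}$. Also $|r_e-1|=\Cov^e(X_i,X_j)/(\mu^e_i\mu^e_j)$ and $\mu_{ij}\le\mu^e_{ij}/\eta$. Summing over the four values and applying Lemma \ref{lem:cov}(iii) with $k=j$,
\[
\E\log r_e\le\E|r_e-1|\le4\eta^{-2d_i-1}\Cov^e(X_i,X_j)\le4\eta^{-3d_i-1}\Lambda_i .
\]
Hence \eqref{eq:local} is at most $6\sum_id_i\eta^{-3d_i-1}\Lambda_i$. Add \eqref{eq:half1}, and note that $\Lambda_i=0$ unless $d_i\ge2$. Together with Theorem \ref{thm:ruo}, this proves Theorem \ref{thm:gap}. \qed

\section{AVERAGING OVER THE GRAPH}\label{sec:random}

In a random graph the neighbors of $i$ are independent of $M^i$. Since all covariances are nonnegative, the mean of $\Lambda_i$ is controlled by the variance of the single statistic $S=\sum_iX_i$. We need a version of this variance that changes little when an edge is deleted.

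\subsection{Dispersion}

Put $u=1/\sqrt n$. Define the \emph{dispersion} and the \emph{averaged gap} of a model by
\[
A(M)=\log\E e^{2uS}+\log\E e^{-2uS}\ \ge0,\qquad \bar D(M)=\frac1u\int_0^uD(M_h)\,dh .
\]
The dispersion is of order $1$ when $S$ has Gaussian fluctuations of order $\sqrt n$.

\begin{lemma}\label{lem:disp}
Every attractive model satisfies the following.
\begin{enumerate}
\item[(i)] $D(M)\le2\bar D(M)+A(M)$, and $\frac1u\int_0^u\Var_{M_h}(S)\,dh\le nA(M)$.
\item[(ii)] $\E e^{A(M[Y])/2}\le e^{A(M)/2}$ for any observation $Y$.
\item[(iii)] $A(M)\le2\sqrt n$, and $\int_{\mathbb R}A(M_h)\,dh\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P(h)=\log Z(M_h)$ and $\tilde P(h)=P(h)-P(0)-hP'(0)$. Then $\tilde P$ is convex and nonnegative, and $A(M)=\tilde P(2u)+\tilde P(-2u)$. The function $P_B(h)=\log Z_B(M_h)$ is a maximum of affine functions, hence convex, and $P_B\le P$. So $P_B(0)\ge2P_B(h)-P(2h)$. For $0\le h\le u$ this gives
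\[
D(M)\le2D(M_h)+\tilde P(2h)-2\tilde P(h)\le2D(M_h)+A(M).
\]
Averaging proves the first part of (i). The average variance is $\tilde P'(u)/u\le\tilde P(2u)/u^2\le nA(M)$.

For (ii), apply Cauchy--Schwarz to $e^{A(M[Y])/2}=\E[e^{2uS}\mid Y]^{1/2}\,\E[e^{-2uS}\mid Y]^{1/2}$.

For (iii), $0\le S\le n$ gives $A\le2un$. The integral of $P(h+2u)+P(h-2u)-2P(h)$ is $(2u)^2\big(P'(\infty)-P'(-\infty)\big)\le4$.
\end{proof}

\subsection{Exponential tails for the gap}

\begin{theorem}[The gap is bounded by the dispersion]\label{thm:tail}
There is $C_0=C_0(\bar d,\eta)$ with the following property. Draw $G$ from any template, draw $X$ from $M_G$, and let $Y$ be any observation of $X$, possibly trivial. Then
\[
\E\exp\Big(\frac{D(M_G[Y])}{2C_0}-\frac{A(M_G[Y])}2\Big)\le1 .
\]
In particular, $\E D(M_G[Y])\le C_0\,\E A(M_G[Y])$.
\end{theorem}
\begin{proof}
Let $e^{-\kappa}=\eta e^{-2}$, so that all shifted models below are $e^{-\kappa}$-tame. Set
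\[
K=9e^{8\kappa},\qquad C_1=(K\bar d)^2e^{(K+2)\bar d},\qquad C_0=1+2C_1 .
\]
Write $\bar D(G,y)$ and $A(G,y)$ for the values at $M_G[y]$, and $\Prob_G(y)$ for the probability of $y$ given $G$. Define $T=(\bar D-C_1A)/C_0$. We shall show that $\E[Te^T]\le0$.

Let $G^i$ be $G$ with the edges at $i$ deleted, and suppose $\Prob_G(y)>0$. Lemma \ref{lem:del} gives
\[
\bar D(G,y)\le\bar D(G^i,y)+\kappa d_i,\qquad |A(G,y)-A(G^i,y)|\le2\kappa d_i,\qquad \Prob_G(y)\le e^{\kappa d_i}\Prob_{G^i}(y).
\]
Therefore
\begin{equation}\label{eq:transfer}
\Prob_G(y)e^{T(G,y)}\le e^{2\kappa d_i}\,\Prob_{G^i}(y)e^{T(G^i,y)} .
\end{equation}
Let $\bar c_{ab}(G^i,y)\ge0$ be the covariance of $X_a,X_b$ in $(M_{G^i}[y])_h$, averaged over $h\in[0,u]$. By Theorem \ref{thm:gap}, \eqref{eq:transfer} and $9d_i\le9^{d_i}$,
\[
\E[\bar De^T]\le\sum_i\E_G\sum_y\Prob_{G^i}(y)e^{T(G^i,y)}K^{d_i}\sum_{\{a,b\}\subseteq\N(i)}\bar c_{ab}(G^i,y).
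\]
Here the sum has been extended to all $y$ with $\Prob_{G^i}(y)>0$, which adds only nonnegative terms.

The set $\N(i)$ is independent of $G^i$, and for distinct $a,b$,
\[
\E\big[K^{d_i}\mathbf 1\{a,b\in\N(i)\}\big]\le(K\bar d/n)^2e^{K\bar d}.
\]
By Lemma \ref{lem:disp}(i), the sum of $\bar c_{ab}(G^i,y)$ over all pairs is at most $nA(G^i,y)$. Finally, $G^i$ has the law of $G$ conditioned on $i$ being isolated, an event of probability at least $(1-\bar d/n)^n\ge e^{-2\bar d}$. Since $Ae^T\ge0$, we may replace $G^i$ by $G$ at the cost of a factor $e^{2\bar d}$. Altogether,
\[
\E[\bar De^T]\le n\cdot(K\bar d/n)^2e^{K\bar d}\cdot n\cdot e^{2\bar d}\,\E[Ae^T]=C_1\E[Ae^T].
\]
Thus $\E[Te^T]\le0$, and the inequality $e^t\le1+te^t$ gives $\E e^T\le1$. By Lemma \ref{lem:disp}(i), $T\ge D/(2C_0)-A/2$, which proves the first claim. The second follows by Jensen's inequality.
\end{proof}

\subsection{Cases of bounded dispersion}\label{sec:cases}

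\begin{lemma}\label{lem:cases}
In the three settings of Theorem \ref{thm:main}, the dispersion of the instance satisfies, respectively,
\[
\text{(a) }\ \E A\le4/\sigma,\qquad\text{(b) }\ \E A\le C(d)/\sigma,\qquad\text{(c) }\ \E e^{A/2}\le e^{1/(2\beta^2)} .
\]
\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:disp}(iii) for each $G$. Part (b) is proved in the Appendix.

For (c), let $\hat S=\sum_i\big(Y_i-(1-\beta)/2\big)/\beta$. Given $X$, the difference $S-\hat S$ is a sum of $n$ independent centered variables, each with range $1/\beta$. Hoeffding's lemma gives $\E e^{\pm2u(S-\hat S)}\le e^{1/(2\beta^2)}$. Subtracting a function of $Y$ from $S$ does not change $A(M[Y])$, so the claim follows by Cauchy--Schwarz as in Lemma \ref{lem:disp}(ii).
\end{proof}

Theorem \ref{thm:tail} now gives all the bounds on $\E\log(Z/Z_B)$ in Theorem \ref{thm:main}. In (a) we apply it conditionally on $h$. In (b) we condition on the side sizes and take $\bar d=4d$, $\eta=1/2$. In (c), Jensen's inequality gives $\E A\le1/\beta^2$. With no perturbation we use $A\le2\sqrt n$.

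\section{RESULTING ALGORITHM}\label{sec:alg}

To remove the remaining error, we need the Bethe approximation to stay accurate as variables are clamped. It will be enough that this holds along typical samples.

\subsection{Accuracy under clamping}

Let $M=M_G[Y]$ be the instance, and define
\[
Q(M)=\sum_{k=0}^{n-1}\E_{X\sim\mu}\exp\Big(\frac{D(M[X_{\le k}])}{4C_0}\Big).
\]
The pair $(Y,X_{\le k})$ is itself an observation. Write $D_k,A_k$ for the gap and dispersion of its posterior. By Cauchy--Schwarz, Theorem \ref{thm:tail} and Lemma \ref{lem:disp}(ii),
\[
\E e^{D_k/(4C_0)-A(M)/4}\le\big(\E e^{D_k/(2C_0)-A_k/2}\big)^{1/2}\big(\E e^{A_k/2-A(M)/2}\big)^{1/2}\le1 .
\]
So $\E[Qe^{-A/4}]\le n$, and Markov's inequality gives
\begin{equation}\label{eq:Q}
\Prob\big(Q(M)>n^3\big)\le1/n+\Prob\big(A(M)>4\log n\big).
\end{equation}
By Lemma \ref{lem:cases}, the last term is at most $1/(\sigma\log n)$ in case (a), $O(1/(\sigma\log N))$ in case (b), and $e^{1/(2\beta^2)}/n^2\le1/n$ in case (c). The following result therefore completes the proof of Theorem \ref{thm:main}.

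\begin{theorem}\label{thm:alg}
For fixed $\eta$ and $C_0$, an algorithm running in time polynomial in $n$ and $1/\eps$ solves every $\eta$-tame model with $Q(M)\le n^3$.
\end{theorem}

\subsection{Scores}

For a prefix $x\in\{0,1\}^k$, let $Z_x$ be the total weight of its completions. We can test whether $Z_x>0$ directly. Set $B(x)=0$ if $Z_x=0$, and $B(x)=w(x)$ if $k=n$. For every other prefix we compute, deterministically in polynomial time, a score with
\begin{equation}\label{eq:B}
Z_B(M[x])/6\le B(x)\le Z_x .
\end{equation}
With bounded couplings, absorb the clamped variables into the weights of their neighbors, and apply Theorem \ref{thm:wj} with accuracy $1$. The upper bound in \eqref{eq:B} is Theorem \ref{thm:ruo}.

In the hard-core case, first replace each zero entry of an edge weight by $\eta^n$. This cannot decrease $Z_B$. It at most doubles $Z_x$, because leaving all unclamped variables vacant already has weight at least $\eta^nZ(M[x]^\emptyset)$. Proceed as before, with $W=n\log(1/\eta)$, and halve the result.

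\subsection{Counting and sampling}

Set
\[
\delta=\eps/20,\qquad \rho=6(n^3/\delta)^{4C_0},\qquad N_0=\lceil n\rho/\delta^2\rceil .
\]
Start with $N_0$ particles at the empty prefix $o$. For each one-bit extension $x'$ of $x$, a particle at $x$ creates $B(x')/B(x)$ particles at $x'$, rounded at random to an adjacent integer so as to preserve the mean. All roundings are independent. Output
\[
\hat Z=\frac{B(o)}{N_0}\cdot\#\{\text{particles at depth }n\},
\]
together with the position of a uniformly chosen particle at depth $n$ (any configuration if there is none). Stop with an arbitrary output if more than $(n+1)N_0\rho/\delta$ particles would be created. The running time is then polynomial.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
First ignore the stopping rule. The expected number of particles at $x$ is $N_0B(x)/B(o)$. So for any set $U$ of configurations, the part $\hat Z_U$ of $\hat Z$ coming from $U$ has mean $Z\mu(U)$.

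Call a prefix \emph{good} if $Z_x\le\rho B(x)$, and let $\mathcal G$ be the set of configurations all of whose prefixes are good. By \eqref{eq:B}, a prefix that is not good has $e^{D(M[x])}>\rho/6$. Hence
\[
1-\mu(\mathcal G)\le Q(M)(\rho/6)^{-1/(4C_0)}\le\delta .
\]
In particular $o$ is good. The expected total number of particles is thus at most $(n+1)N_0Z/B(o)\le(n+1)N_0\rho$, so the stopping rule applies with probability at most $\delta$.

Let $Z^{\mathcal G}_x$ be the weight of the completions of $x$ that lie in $\mathcal G$. Then $Z^{\mathcal G}_x\le\rho B(x)$ for every $x$. The sums
\[
\frac{B(o)}{N_0}\sum_{\text{particles at depth }k}\frac{Z_x^{\mathcal G}}{B(x)},
\]
where $x$ is the position of the particle, form a martingale from $Z\mu(\mathcal G)$ to $\hat Z_{\mathcal G}$. The variance of a rounded number is at most its mean, so step $k$ has variance at most
\[
\frac{B(o)^2}{N_0^2}\sum_{x\in\{0,1\}^k:\,B(x)>0}\frac{N_0B(x)}{B(o)}\Big(\frac{Z^{\mathcal G}_x}{B(x)}\Big)^2\le\frac{\rho Z^2}{N_0}.
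\]
Therefore $\Var\hat Z_{\mathcal G}\le\delta^2Z^2$. Configurations outside $\mathcal G$ contribute at most $\delta Z$ to each of $Z$ and $\E\hat Z$, so
\[
\E|\hat Z-Z|\le3\delta Z .
\]
Including the stopping rule, the estimate fails with probability at most $3\delta/\eps+\delta<1/4$.

Given the particles, the sample lies in $U$ with probability $\hat Z_U/\hat Z$. This probability differs from $\hat Z_U/Z$ by at most $|\hat Z-Z|/Z$, and the same bound holds for the arbitrary output when $\hat Z=0$. Taking expectations and including the stopping rule, the total variation error is at most $4\delta\le\eps$.
\end{proof}

\section{DISCUSSION \& FUTURE WORK}\label{sec:conc}

For attractive models, the error of the Bethe approximation is at most linear in the cavity covariances. In the settings of Theorem \ref{thm:main} with $\sigma$ or $\beta$ fixed, the deterministic algorithm of \cite{WJ} therefore already approximates the true partition function within a constant factor, with probability as close to $1$ as desired. Polynomially many calls to it give any accuracy, as well as samples and hence marginals. We have not optimized constants, and the exponent of our running time grows very quickly with $\bar d$ and $1/\eta$.

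Two questions remain open here. The first is to remove the perturbation. By \eqref{eq:Q}, our analysis applies whenever the dispersion is at most $4\log n$, and for every graph this excludes a set of shifts $h$ of Lebesgue measure at most $1/\log n$. That set may nonetheless contain points of interest, such as critical points or exact symmetry between two phases. In particular, we make no algorithmic claim for exactly equal side sizes. The second question is the worst case complexity of \#BIS. Theorem \ref{thm:gap} holds on every graph, but many short cycles can make the gap linear in $n$, so an FPRAS for all instances would need a better starting point than $Z_B$.

\section*{APPENDIX: SUPPLEMENTARY MATERIAL}

\subsection*{\ref{sec:cases}\quad Cases of bounded dispersion: proof of Lemma \ref{lem:cases}(b)}

The idea is that adding $O(\sqrt N)$ random vertices on one side is at least as strong as a field of order $1/\sqrt N$. Averaging over the side sizes can therefore replace averaging over $h$.

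Let $\mathcal I$ be the random independent set and put $s=4/\sqrt N\ge4u$. Define
\[
A_L=\log\E e^{s|\mathcal I\cap L|}+\log\E e^{-s|\mathcal I\cap L|},
\]
which is nondecreasing in $s\ge0$, and define $A_R$ likewise. Since $S=|\mathcal I\cap L|-|\mathcal I\cap R|+|R|$, Cauchy--Schwarz gives $A\le(A_L+A_R)/2$. By symmetry it suffices to bound $\E A_L$. Fix $|L|=a\in(N,2N]$.

Let $m(G,\lambda)$ be the mean of $|\mathcal I\cap L|$ when the fugacity is $\lambda$ on $L$ and $1$ on $R$. By convexity of the log partition function,
\begin{equation}\label{eq:AL}
A_L\le s\big(m(G,e^s)-m(G,e^{-s})\big).
\end{equation}

\begin{lemma}\label{lem:add}
Let $\alpha=(d/2)e^{-4d}$ and $r=\lceil64\sqrt N/\alpha\rceil$. Obtain $G^+$ from a bipartite graph $G$ with left side $L$ by adding $r$ right vertices, each joined to each vertex of $L$ independently with probability $d/N$. If $N$ is large in terms of $d$, then for every $\lambda>0$,
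\[
\E\,m(G^+,\lambda)\le m(G,\lambda e^{-s})+1 .
\]
\end{lemma}
\begin{proof}
Summing out a new right vertex multiplies the weight of $\mathcal I$ by $2$ if none of its neighbors is occupied, and by $1$ otherwise. This is a decreasing function, so by FKG adding a right vertex cannot increase $m$. For $F\subseteq L$, let $m_F$ be the value of $m(\cdot,\lambda)$ after attaching one pendant vertex to each element of $F$. This is equivalent to halving the fugacities on $F$, and $m_F$ is nonincreasing in $F$.

We first express a uniform field as a mixture of sparse ones, as in the field dynamics of \cite{CFYZ}. Let $\pi=2(1-e^{-s})\le8/\sqrt N$, and let $F_0$ contain each vertex of $L$ independently with probability $\pi$. Give the pair $(F,\mathcal I)$ probability proportional to $\Prob(F_0=F)\,\lambda^{|\mathcal I\cap L|}2^{-|\mathcal I\cap F|}$. Since $1-\pi/2=e^{-s}$, the marginal of $\mathcal I$ has left fugacity $\lambda e^{-s}$. Given $\mathcal I$, vertices belong to $F$ independently, each with probability $\pi$ or $\pi/(2-\pi)\le\pi$. So $F$ is stochastically dominated by $F_0$, and
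\[
m(G,\lambda e^{-s})=\E\,m_F\ge\E\,m_{F_0}.
\]

Let $F_1$ be the set of left vertices adjacent in $G^+$ to a new vertex of degree one. Then $m(G^+,\lambda)\le m_{F_1}$. While $|F_1|\le N/2$, each new vertex enlarges $F_1$ with probability at least $(N/2)(d/N)(1-d/N)^{2N}\ge\alpha$. Also $\E|F_0|\le16\sqrt N$. By Chernoff bounds, $|F_0|\le32\sqrt N\le|F_1|$ except with probability $e^{-\Omega(\sqrt N)}$. Each set is uniform given its size, so they can be coupled with $F_0\subseteq F_1$ outside this event. Hence $\E m_{F_1}\le\E m_{F_0}+2Ne^{-\Omega(\sqrt N)}$, which proves the lemma.
\end{proof}

Let $G_b$ be the random graph with $b$ right vertices, and let $f(b)=\E\,m(G_b,1)\in[0,2N]$. Apply Lemma \ref{lem:add} to $G_{b-r}$ with $\lambda=e^s$, and to $G_b$ with $\lambda=1$. This gives
\[
\E\,m(G_b,e^s)\le f(b-r)+1,\qquad \E\,m(G_b,e^{-s})\ge f(b+r)-1 .
\]
By \eqref{eq:AL}, $\E[A_L\mid b]\le s\big(f(b-r)-f(b+r)+2\big)$. When this is summed over $\lceil\sigma N\rceil$ consecutive values of $b$, at most $2r$ of the terms $f(b-r)$ remain uncanceled. Therefore
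\[
\E A_L\le s\Big(\frac{2r\cdot2N}{\sigma N}+2\Big)=O_d(1/\sigma),
\]
since $sr=O_d(1)$. \qed

\end{document}
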